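\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Existence for Wasserstein archetypal analysis]{Existence for Wasserstein Archetypal Analysis in All Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wasserstein archetypal analysis fits a probability measure $\mu$ on $\R^d$ with the uniform measure on a convex polytope having at most $k$ vertices. Craig, Osting, Wang, and Xu proved that a best fit in the $2$-Wasserstein metric exists when $d=2$ and $\mu$ is absolutely continuous. They asked what happens in higher dimensions, for singular measures, and for other Wasserstein metrics.

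We prove existence for all $d\geq2$, all $k\geq d+1$, and every $p$-Wasserstein metric with $1<p<\infty$, unless $\mu$ is concentrated on a set of $\sigma$-finite $s$-dimensional Hausdorff measure, where $s=d-\min\{1,2-2/p\}$. For $p\geq 2$, only countably $(d-1)$-rectifiable sets need to be excluded. The exponent $s$ is optimal for every $p$, and for $p=1$ and $p=\infty$ existence can fail for absolutely continuous $\mu$. For $p=2$ and each $n\geq (d+1)^2$, there is a nonempty open set of $n$-point datasets with no best fit. Nevertheless, for iid samples from a measure satisfying our hypothesis, almost surely the empirical problem is solvable for all large $n$ and its solutions are consistent, with no regularization.
\end{abstract}

\maketitle

\section{Introduction}

Archetypal analysis, due to Cutler and Breiman \cite{CB}, describes a dataset in $\R^d$ through $k$ points, the \emph{archetypes}, whose convex combinations approximate the data. In the classical method, the archetypes are chosen in the convex hull of the data so as to minimize the mean squared distance from the data to the polytope they span. This procedure is consistent for distributions with bounded support \cite{OWXZ}, but its loss does not penalize parts of the polytope that contain no data.

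Craig, Osting, Wang, and Xu \cite{COWX} proposed to compare the data distribution with the \emph{uniform measure} on the polytope, using the Wasserstein metric. This leads to a difficulty that the classical method does not have. A minimizing sequence of polytopes may flatten, and the limit of their uniform measures need not be uniform on anything. In this paper we determine how thin the data distribution must be for this to happen.

\subsection{Main results}
Throughout, $d\geq2$ and $d+1\leq k\leq\infty$. A \emph{convex body} is a compact convex set with nonempty interior. Let $S_k$ be the set of convex bodies in $\R^d$ that are polytopes with at most $k$ vertices, and let $S_\infty$ be the set of all convex bodies. We write $\lambda_\Omega=1_\Omega/|\Omega|$ for the uniform probability measure on $\Omega$. For $1\leq p\leq\infty$, let $\cP_p(\R^d)$ be the set of probability measures with finite $p$th moment (with compact support, if $p=\infty$), and let
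\[
W_p(\mu,\nu)=\min_{X\sim\mu,\ Y\sim\nu}\|X-Y\|_{L^p}.
\]
Given $\mu\in\cP_p(\R^d)$, we study the problem
\begin{equation}\label{WAA}\tag{$\mathrm{WAA}_p$}
\min_{\Omega\in S_k}W_p(\mu,\lambda_\Omega).
\end{equation}
For $p=2$ and $k<\infty$, this is the problem of \cite{COWX}. Allowing fewer than $k$ vertices is implicit in the compactness arguments there, and it is necessary: the uniform measure on a triangle has no closest proper quadrilateral.

The main theorem of \cite{COWX} gives a solution when $d=2$, $p=2$, and $\mu$ is absolutely continuous, along with an explicit formula in dimension one. The cases $d\geq3$, singular $\mu$, and $p\neq2$ are posed there as open problems. Our first result treats all three. Set
\begin{equation}\label{alpha}
\alpha=\min\Big\{1,\,2-\frac2p\Big\},
\end{equation}
and let $\cH^s$ denote $s$-dimensional Hausdorff measure. A set is \emph{countably $m$-rectifiable} if it is covered by countably many Lipschitz images of $\R^m$. A measure is \emph{concentrated} on a set if the complement is null.

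\begin{theorem}[Existence of minimizers in all dimensions]\label{t:exist}
Let $1<p<\infty$ and $\mu\in\cP_p(\R^d)$. Suppose that either
\begin{enumerate}[(i)]
\item $p\geq2$ and $\mu$ is not concentrated on a countably $(d-1)$-rectifiable set, or
\item $p<2$ and $\mu$ is not concentrated on a set of $\sigma$-finite $\cH^{d-\alpha}$ measure.
\end{enumerate}
Then \eqref{WAA} has a solution for every $k\in\{d+1,d+2,\dots,\infty\}$.
\end{theorem}

The hypothesis holds for every $1<p<\infty$ as soon as $\mu$ has a nonzero absolutely continuous part. The rest of $\mu$ is arbitrary and may contain atoms. For $p\geq 2$ it also holds for purely unrectifiable measures, whatever their dimension.

The obstacle to $d\geq3$ identified in \cite[Remark 3.3]{COWX} is that thickening a flat limit according to its density can create new vertices. We avoid this by writing every limit as an affine image $L\#\lambda_K$ of a \emph{nondegenerate} $K\in S_k$ and perturbing only the map $L$. The first variation in $L$ may vanish, so the main step is to vary the transport plan at the same time, exchanging mass between different heights in nearby fibers of $L$. This gives an inequality (Lemma \ref{l:exchange}) which forces $\mu$ to be the image of the flat limit under a map with a definite amount of regularity. The outcome is more precise than Theorem \ref{t:exist}: collapse to dimension $m$ is possible only if $\mu$ is concentrated on a set of dimension at most $d-\alpha(d-m)$, which is countably $m$-rectifiable when $p\geq2$; see Proposition \ref{p:collapse}.

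Neither the exponent $d-\alpha$ nor the range of $p$ can be improved.

\begin{theorem}[Sharpness]\label{t:sharp}
In each of the following cases there is a compactly supported probability measure $\mu$ on $\R^d$, with the stated property, such that \eqref{WAA} has no solution for any $k\in\{d+1,\dots,\infty\}$:
\begin{enumerate}[(i)]
\item $1<p<\infty$, and $\mu$ is not concentrated on any $\cH^{d-\alpha}$-null set;
\item $p=1$ or $p=\infty$, and $\mu$ is absolutely continuous.
\end{enumerate}
\end{theorem}

Empirical measures, which are singled out in \cite[Remark 3.2]{COWX}, do not satisfy the hypothesis of Theorem \ref{t:exist}. One might expect existence at least for points in general position. This is false, already in the plane.

\begin{theorem}[Nonexistence for an open set of datasets]\label{t:empirical}
Let $p=2$ and $n\geq(d+1)^2$. There is a nonempty open set of $(x_1,\dots,x_n)\in(\R^d)^n$ such that, for $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$, problem \eqref{WAA} has no solution for any $k\in\{d+1,\dots,\infty\}$.
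\end{theorem}

The closest earlier work besides \cite{COWX} is that of Cuesta-Albertos, Matr\'an, and Rodr\'iguez-Rodr\'iguez. They treated intervals and ellipsoids in \cite{CMR02}, and in \cite{CMR03} they proved existence for $k=\infty$, $p=2$, and absolutely continuous $\mu$. The idea of improving a flat limit by a small thickening correlated with the data is theirs. According to the account in \cite{COWX}, Belili and Heinich \cite{BH} considered classes with a symmetry property that $S_k$ lacks, assuming that the support of $\mu$ has a $d$-dimensional affine hull. Theorem \ref{t:empirical} shows that this assumption alone is not sufficient, even for the class of all convex bodies. We know \cite{BH} only through that account and do not use it. More recently, Matsuda and Wong \cite{MW} studied $W_p$ projections onto shape-constrained classes on the line, where the problem is convex in the quantile function.

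Rearranging a plan within the fibers of a projection on which the cost is constant is a known tool for the Gromov--Wasserstein problem \cite{DLV,GW}. In particular, the zero-cost case of Lemma \ref{l:exchange} is close to a perturbation used in \cite{GW}. To bound the dimension of $\mu$, we also need exchanges between distinct fibers, whose cost is positive.

Because existence was not available, consistency was proved in \cite[Theorem 1.4]{COWX} for a problem with an added R\'enyi entropy. Our last result removes this regularization.

\begin{theorem}[Consistency without regularization]\label{t:consistency}
Let $p$ and $\mu$ be as in Theorem \ref{t:exist}, fix $k$, and suppose $W_p(\mu_n,\mu)\to0$. Then:
\begin{enumerate}[(i)]
\item for all sufficiently large $n$, problem \eqref{WAA} for $\mu_n$ has a solution;
\item if $\Omega_n\in S_k$ and $W_p(\mu_n,\lambda_{\Omega_n})-\inf_{\Omega\in S_k}W_p(\mu_n,\lambda_\Omega)\to0$, then a subsequence of $\Omega_n$ converges in the Hausdorff metric to a solution of \eqref{WAA} for $\mu$.
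\end{enumerate}
In particular, both statements hold almost surely for the empirical measures of iid samples from $\mu$.
\end{theorem}

Thus, for $p=2$ and samples from a nondegenerate Gaussian, the empirical problem has no solution with positive probability for each $n\geq(d+1)^2$, yet almost surely it has one for all large $n$.

Section \ref{s:prelim} collects the tools we need. We prove Theorem \ref{t:exist} in Section \ref{s:exist}, Theorems \ref{t:sharp} and \ref{t:empirical} in Section \ref{s:nonexist}, and Theorem \ref{t:consistency} in Section \ref{s:consistency}. Section \ref{s:discussion} lists some remaining questions.

\section{Preliminaries}\label{s:prelim}

We write $T\#\nu$ for the push-forward of $\nu$ by $T$, and $|A|$ for the Lebesgue measure of $A$ in the appropriate dimension. The positive constants $c$ and $C$ may change from line to line.

We use three classical facts about convex bodies; see \cite{Schneider}. By \emph{John's theorem}, every convex body in $\R^d$ has an affine image lying between the centered balls of radii $1$ and $d$. By \emph{Blaschke's theorem}, a bounded sequence of compact convex sets has a Hausdorff convergent subsequence; the indicator functions then converge in $L^1$. By \emph{Brunn's theorem}, the $(N-1)$-dimensional volume of parallel hyperplane sections of a convex body in $\R^N$, raised to the power $1/(N-1)$, is concave on its support.

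From optimal transport \cite[Theorems 5.10 and 6.9]{Villani} we use the following, for $p<\infty$. Convergence in $W_p$ is equivalent to narrow convergence together with convergence of $p$th moments. If $(x,y)$ and $(\bar x,\bar y)$ lie in the support of an optimal plan, then
\begin{equation}\label{monotone}
|x-\bar y|^p+|\bar x-y|^p\geq|x-y|^p+|\bar x-\bar y|^p.
\end{equation}

The first lemma is a standard consequence of Brunn's theorem.

\begin{lemma}\label{l:smallball}
Let $\Omega\subset\R^d$ be a convex body, $Y\sim\lambda_\Omega$, $\ell$ a nonconstant affine function, and $h=\max_\Omega|\ell|$.
\begin{enumerate}[(i)]
\item The density of $\ell(Y)$ is at most $d/|\ell(\Omega)|$.
\item If $1\leq p<\infty$ and $A$ is an event with $\PP(A)\geq\theta>0$, then $\E[|\ell(Y)|^p1_A]\geq\frac\theta2\big(\frac{\theta h}{8d}\big)^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\rho$ is the density, then $\rho^{1/(d-1)}$ is concave on $\ell(\Omega)$. Comparing it with the tent function having the same peak gives $1=\int\rho\geq|\ell(\Omega)|\max\rho/d$, which is (i). Next, $\PP(|\ell(Y)|\leq th)\leq4dt$ for $0<t\leq1/2$. Indeed, the probability is zero if $|\ell(\Omega)|<h/2$, and otherwise (i) applies. Taking $t=\theta/(8d)$ gives (ii).
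\end{proof}

\begin{lemma}\label{l:lusin}
Let $A\subset\R^m$ and $f\colon A\to\R^n$ be Borel. Suppose that either $A$ is open and $f\in BV(A)$, or $n=m$ and $(f(y)-f(\bar y))\cdot(y-\bar y)\geq0$ for all $y,\bar y\in A$. Then, up to a Lebesgue null set, $A$ is a countable union of compact sets on each of which $f$ is Lipschitz.
\end{lemma}

\begin{proof}
A $BV$ function is approximately differentiable almost everywhere \cite[Theorem 3.83]{AFP}. A monotone map has a maximal monotone extension, which is differentiable at almost every point of its domain \cite[Theorem 3.2]{AA}. In both cases, \cite[Theorem 3.1.8]{Federer} covers almost all of $A$ by countably many measurable sets on which $f$ is Lipschitz, and inner regularity lets us take them compact.
\end{proof}

The next lemma adapts the usual covering bound for H\"older graphs to an averaged H\"older condition on an arbitrary Borel set.

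\begin{lemma}\label{l:graph}
Let $m\geq1$ and $0<\beta\leq1$. Let $\Gamma\subset\R^m$ be a bounded Borel set and $f\colon\Gamma\to\R^n$ a Borel map with
\[
\int_{\Gamma\cap(\Gamma-e)}|f(y+e)-f(y)|\,dy\leq C_0|e|^\beta\qquad\text{for all }|e|\leq1.
\]
Let $\sigma$ be the image of Lebesgue measure on $\Gamma$ under $y\mapsto(y,f(y))$. Then $\sigma$ is concentrated on a set of $\sigma$-finite $\cH^s$ measure, where $s=m+(1-\beta)n$.
\end{lemma}

\begin{proof}
The set of points $\xi$ with $\limsup_{r\to0}r^{-s}\sigma(B_r(\xi))>0$ has $\sigma$-finite $\cH^s$ measure \cite[Theorem 2.56]{AFP}. Suppose it does not carry $\sigma$. By Egorov's theorem, there are a Borel set $A\subset\Gamma$ with $|A|>0$ and a function $\omega(r)\to0$ such that
\begin{equation}\label{egorov}
\sigma\big(B_r(y,f(y))\big)\leq\omega(r)r^s\qquad\text{for all }y\in A.
\end{equation}
For small $r$, the set of pairs $(y,\bar y)\in A\times A$ with $|y-\bar y|<r$ has measure at least $|A||B_r|/2$, by continuity of translations in $L^1$. By Markov's inequality, those pairs for which $|f(y)-f(\bar y)|>Mr^\beta$ have measure at most $C_0|B_r|/M$. Take $M=4C_0/|A|$. Then for some $y\in A$ the set
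\[
A_r=\{\bar y\in A\colon|\bar y-y|<r,\ |f(\bar y)-f(y)|\leq Mr^\beta\}
\]
has measure at least $|B_r|/4$. The graph of $f$ over $A_r$ is covered by $Cr^{-(1-\beta)n}$ sets of diameter less than $r$, with $C$ independent of $r$. By \eqref{egorov},
\[
cr^m\leq|A_r|\leq Cr^{-(1-\beta)n}\omega(r)r^s=C\omega(r)r^m,
\]
which is impossible for small $r$.
\end{proof}

\section{Existence of minimizers}\label{s:exist}

We begin by identifying the closure of the constraint set. Define
\[
\cR_k=\{L\#\lambda_K\colon K\in S_k,\ L\colon\R^d\to\R^d\text{ affine}\}.
\]
The support of $L\#\lambda_K$ is $L(K)$. If it has nonempty interior, then $L$ is invertible and $L\#\lambda_K=\lambda_{L(K)}$, with $L(K)\in S_k$. The compactness statement below is a version of \cite[Lemma 2.6]{COWX}, which goes back to \cite{CMR03}; what matters here is the form of the limit.

\begin{proposition}\label{p:closure}
\begin{enumerate}[(i)]
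\item Every $\nu\in\cR_k$ is a $W_\infty$ limit of measures $\lambda_{\Omega_n}$ with $\Omega_n\in S_k$.
\item If $1\leq p<\infty$ and $\nu_n\in\cR_k$ have bounded $p$th moments, then a subsequence converges in $W_p$ to some $\nu\in\cR_k$, and along it $\supp\nu_n\to\supp\nu$ in the Hausdorff metric.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), approximate $L$ by invertible affine maps. For (ii), write $\nu_n=L_n\#\lambda_{K_n}$, where by John's theorem we may take $\overline{B_1}\subset K_n\subset\overline{B_d}$. By Lemma \ref{l:smallball}(ii), applied to the coordinates of $L_n$, the sets $L_n(K_n)$ are uniformly bounded. Hence so are the coefficients of $L_n$. Along a subsequence, $L_n\to L$ and $K_n\to K$, where $K\supset B_1$. If $k<\infty$ we may assume the vertices converge, so in all cases $K\in S_k$. Then $\lambda_{K_n}\to\lambda_K$ in total variation, so $\nu_n\to L\#\lambda_K$ narrowly with uniformly bounded supports. Also $L_n(K_n)\to L(K)$.
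\end{proof}

Consequently, for $p<\infty$,
\begin{equation}\label{relaxed}
\inf_{\Omega\in S_k}W_p(\mu,\lambda_\Omega)=\min_{\nu\in\cR_k}W_p(\mu,\nu).
\end{equation}
We call a minimizer on the right a \emph{relaxed minimizer}. Theorem \ref{t:exist} will follow from the next result.

\begin{proposition}\label{p:collapse}
Let $1<p<\infty$ and $\mu\in\cP_p(\R^d)$. Suppose that a relaxed minimizer $\nu$ has support of dimension $m<d$. Then $\mu=T\#\nu$ for a Borel map $T$, and $\mu$ is concentrated on a set of $\sigma$-finite $\cH^{d-\alpha(d-m)}$ measure. If $p\geq2$, then $\mu$ is concentrated on a countably $m$-rectifiable set.
\end{proposition}

We fix notation for its proof. After a rigid motion, $\supp\nu$ spans $\R^m\times\{0\}$, which we identify with $\R^m$. An affine map of $\R^d$ onto $\R^m$ is an invertible affine map followed by the coordinate projection. So there is $K\in S_k$ such that $\nu$ is the law of $y$ when $(y,z)\in\R^m\times\R^{d-m}$ has law $\lambda_K$. Let $\gamma$ be an optimal plan between $\mu$ and $\nu$, and put
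\[
\Phi(x)=|x|^p,\qquad D(x,y,\bar x,\bar y)=\Phi(x-\bar y)+\Phi(\bar x-y)-\Phi(x-y)-\Phi(\bar x-\bar y).
\]
By \eqref{monotone}, $D\geq0$ on $\supp\gamma\times\supp\gamma$.

Call an open ball $B\subset\R^m$ \emph{admissible} if there are disjoint balls $V_0,V_1\subset\R^{d-m}$ of equal radius with $B\times(V_0\cup V_1)\subset K$. (If $m=0$, then $B=\{0\}$.) Every relative interior point of $\supp\nu$ is the projection of an interior point of $K$, and so is the center of an admissible ball. Thus there are countably many admissible balls such that the concentric balls of half the radius cover $\nu$-almost every point. The measure $\nu$ has a density on $\R^m$, which is bounded below on each admissible ball.

\begin{lemma}[Exchange inequality]\label{l:exchange}
For each admissible ball $B$ there is a constant $C$ with the following property. If $\eta$ is a nonnegative measure on pairs $((x,y),(\bar x,\bar y))\in(\R^d\times B)^2$ whose two marginals are both at most $\gamma$, then
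\begin{equation}\label{exchange}
\int|\nabla\Phi(x-\bar y)-\nabla\Phi(\bar x-\bar y)|\,d\eta\leq C\Big(\int D\,d\eta\Big)^{\alpha/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_y$ be the uniform probability measure on the fiber $\{z\colon(y,z)\in K\}$. The fibers have bounded volume, so there is $\kappa>0$ with $\lambda_y\geq\kappa(\lambda_{V_0}+\lambda_{V_1})$ for all $y\in B$. The measure $\Pi=\gamma(dx,dy)\lambda_y(dz)$ is a coupling of $\mu$ and $\lambda_K$. For a Borel set $A\subset(\R^d\times B)^2$, define
\[
\Pi_A=\Pi+\kappa\int_A\Big[(\delta_{(\bar x,y)}-\delta_{(x,y)})\otimes\lambda_{V_0}+(\delta_{(x,\bar y)}-\delta_{(\bar x,\bar y)})\otimes\lambda_{V_1}\Big]\,d\eta.
\]
The measure subtracted here is at most $\kappa\,\gamma|_{\R^d\times B}\otimes(\lambda_{V_0}+\lambda_{V_1})\leq\Pi$, so $\Pi_A\geq0$. The expression in brackets has zero marginal in the first variable and zero marginal in the last two. Hence $\Pi_A$ is also a coupling of $\mu$ and $\lambda_K$. With $\Delta=\int D\,d\eta$,
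\begin{equation}\label{swapcost}
\int\Phi(x-y)\,d\Pi_A=W_p^p(\mu,\nu)+\kappa\int_AD\,d\eta\leq W_p^p(\mu,\nu)+\kappa\Delta.
\end{equation}

Let $\ell$ be an affine function of $z$ equal to $0$ at the center of $V_0$ and to $1$ at the center of $V_1$. For $v\in\R^d$, the image of $\lambda_K$ under $(y,z)\mapsto y+\ell(z)v$ belongs to $\cR_k$. Since $\nu$ is a relaxed minimizer,
\begin{equation}\label{competitor}
W_p^p(\mu,\nu)\leq\int\Phi(x-y-\ell(z)v)\,d\Pi_A.
\end{equation}
Let $\bar p=\min\{p,2\}$. For $(y,z)\in K$ and $|v|\leq1$,
\[
\Phi(x-y-\ell(z)v)\leq\Phi(x-y)-\ell(z)\nabla\Phi(x-y)\cdot v+C(1+|x|^p)|v|^{\bar p}.
\]
This is Taylor's formula when $p\geq2$, and it follows from the global $(p-1)$-H\"older continuity of $\nabla\Phi$ when $p<2$. Combining it with \eqref{swapcost} and \eqref{competitor}, we get
\begin{equation}\label{MA}
v\cdot M_A\leq\kappa\int_AD\,d\eta+C|v|^{\bar p}\quad\text{for }|v|\leq1,\qquad M_A:=\int\ell(z)\nabla\Phi(x-y)\,d\Pi_A,
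\end{equation}
with $C$ independent of $\eta$ and $A$. Taking $A=\emptyset$ and $v\to0$ shows that $M_\emptyset=0$. By the choice of $\ell$, it follows that
\[
M_A=\kappa\int_A\big[\nabla\Phi(x-\bar y)-\nabla\Phi(\bar x-\bar y)\big]\,d\eta.
\]

By \eqref{MA}, $|M_A|\leq\kappa\Delta/t+Ct^{\bar p-1}$ for all $t\in(0,1]$. Since $\mu\in\cP_p(\R^d)$, we have $\Delta\leq C_1$ for a constant $C_1$ independent of $\eta$. Take $t=(\Delta/C_1)^{1/\bar p}$, or let $t\to0$ if $\Delta=0$. This gives $|M_A|\leq C\Delta^{1-1/\bar p}=C\Delta^{\alpha/2}$. Finally, let $A$ be the set where a given coordinate of $\nabla\Phi(x-\bar y)-\nabla\Phi(\bar x-\bar y)$ has a given sign, and sum over the $2d$ choices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:collapse}]
\emph{Step 1: $\gamma$ is induced by a map from $\nu$ to $\mu$.}
Disintegrate $\gamma=\gamma_y(dx)\nu(dy)$. For an admissible ball $B$, apply Lemma \ref{l:exchange} to
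\[
\eta=\int_B(\gamma_y\otimes\delta_y)\otimes(\gamma_y\otimes\delta_y)\,d\nu(y).
\]
Here $y=\bar y$, so $D=0$. Since $\nabla\Phi$ is injective, \eqref{exchange} gives $x=\bar x$ for $\eta$-almost every pair. Thus $\gamma_y=\delta_{T(y)}$ for $\nu$-almost every $y$, for a Borel map $T$, and $\mu=T\#\nu$. If $m=0$, then $\mu$ is a Dirac mass and we are done. Assume now that $m\geq1$.

\emph{Step 2: translations.}
Fix an admissible ball $B$, and let $B'$ be the concentric ball of half the radius. It suffices to prove the concentration statements for the image under $T$ of Lebesgue measure on $B'$. Put
\[
u(y)=T(y)-y,\qquad G(y)=\nabla\Phi(u(y)).
\]
The density of $\nu$ is at least some $\rho_0>0$ on $B$. Hence $u\in L^p(B)$, and $(T(y),y)\in\supp\gamma$ for Lebesgue almost every $y\in B$. For $e\in\R^m$ and almost every $y\in B\cap(B-e)$,
\begin{align*}
D_e(y)&:=D(T(y),y,T(y+e),y+e)\\
&\phantom{:}=\Phi(u(y)-e)-\Phi(u(y))+\Phi(u(y+e)+e)-\Phi(u(y+e))\geq0.
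\end{align*}
Given a Borel set $A\subset B\cap(B-e)$, let $\eta$ be the image of $\rho_01_A\,dy$ under the map $y\mapsto((T(y),y),(T(y+e),y+e))$. Both marginals are at most $\gamma$, so
\begin{equation}\label{translate}
\int_A|\nabla\Phi(u(y)-e)-G(y+e)|\,dy\leq C\Big(\int_AD_e(y)\,dy\Big)^{\alpha/2},
\end{equation}
with $C$ independent of $A$ and $e$. We will also use that
\begin{equation}\label{TfromG}
T(y)=y+(\nabla\Phi)^{-1}(G(y)),
\end{equation}
and that $(\nabla\Phi)^{-1}$ is Lipschitz on compact subsets of $\R^d\setminus\{0\}$.

\emph{Step 3: the case $p\geq2$.}
Here $\alpha=1$. Take $\chi\in C_c^\infty(B)$ with $\chi\geq0$ and $\chi=1$ on $B'$. For small $|e|$, a change of variables gives
\begin{align*}
\int_{B'}D_e\leq\int\chi D_e
&=\int\chi(y)\big[\Phi(u(y)-e)+\Phi(u(y)+e)-2\Phi(u(y))\big]\,dy\\
&\qquad+\int\big[\chi(y-e)-\chi(y)\big]\big[\Phi(u(y)+e)-\Phi(u(y))\big]\,dy\\
&\leq C|e|^2\int_B(1+|u|)^{p-1}\leq C|e|^2.
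\end{align*}
Moreover $|\nabla\Phi(u-e)-\nabla\Phi(u)|\leq C(1+|u|)^{p-2}|e|$. So \eqref{translate} yields
\[
\int_{B'}|G(y+e)-G(y)|\,dy\leq C|e|
\]
for all small $|e|$, and therefore $G\in BV(B')$. By Lemma \ref{l:lusin}, almost all of $B'$ is covered by countably many sets on which $G$ is Lipschitz. Intersect them with $\{G=0\}$ and with the sets $\{1/j\leq|G|\leq j\}$. By \eqref{TfromG}, $T$ is Lipschitz on each resulting piece, and each such restriction extends to a Lipschitz map on $\R^m$. Thus $\mu$ is concentrated on a countably $m$-rectifiable set. Such a set has $\sigma$-finite $\cH^m$ measure, and $m=d-\alpha(d-m)$.

\emph{Step 4: the case $p<2$.}
Let $s=d-\alpha(d-m)=m+(1-\alpha)(d-m)$. The set $\{u=0\}$ is mapped by $T$ into $\R^m$, which is $\cH^s$-null. Almost all of the rest of $B$ is covered by countably many Borel sets $\Gamma\subset B$ such that, for some $j$ depending on $\Gamma$,
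\[
\operatorname{diam}\Gamma\leq\frac1{2j},\qquad\text{and}\qquad\frac1j\leq|u(y)|\leq j,\quad(T(y),y)\in\supp\gamma\quad\text{for all }y\in\Gamma.
\]
Fix such a $\Gamma$; constants may now depend on it. Since $\Phi$ is smooth away from the origin, for $y,y+e\in\Gamma$ we have
\begin{equation}\label{localtaylor}
\nabla\Phi(u(y)-e)=G(y)+O(|e|),\qquad0\leq D_e(y)=(G(y+e)-G(y))\cdot e+O(|e|^2).
\end{equation}
Write $G=(G',G'')\in\R^m\times\R^{d-m}$. By \eqref{localtaylor}, the map $y\mapsto G'(y)+Cy$ is monotone on $\Gamma$ for large $C$. By Lemma \ref{l:lusin}, after discarding a null set and subdividing again, we may assume that $\Gamma$ is compact and $G'$ is Lipschitz on $\Gamma$. Then $D_e\leq C|e|^2$ on $\Gamma\cap(\Gamma-e)$, and \eqref{translate} and \eqref{localtaylor} give
\[
\int_{\Gamma\cap(\Gamma-e)}|G''(y+e)-G''(y)|\,dy\leq C|e|^\alpha\qquad\text{for }|e|\leq1.
\]
By Lemma \ref{l:graph}, the graph of $G''$ over a subset of $\Gamma$ of full measure has $\sigma$-finite $\cH^s$ measure. By \eqref{TfromG} and the Lipschitz continuity of $G'$, the map $(y,G''(y))\mapsto T(y)$ is Lipschitz on this graph. Its image therefore has $\sigma$-finite $\cH^s$ measure as well.
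\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exist}]
Let $\nu$ be a relaxed minimizer, and suppose its support has dimension $m\leq d-1$. Then $d-\alpha(d-m)\leq d-\alpha$, and every countably $m$-rectifiable set is countably $(d-1)$-rectifiable. So Proposition \ref{p:collapse} contradicts the hypothesis on $\mu$. Hence $\nu=\lambda_\Omega$ for some $\Omega\in S_k$, and $\Omega$ solves \eqref{WAA} by \eqref{relaxed}.
\end{proof}

\begin{remark}[other classes of shapes]
We used only two properties of $S_k$: it is invariant under invertible affine maps, and it contains every convex body that is a Hausdorff limit of its members. Theorem \ref{t:exist} therefore holds for every nonempty class of convex bodies with these properties. Examples are ellipsoids, parallelepipeds, and polytopes with at most $k$ facets.
\end{remark}

\section{Nonexistence of minimizers}\label{s:nonexist}

In each example we find a measure $\nu_*\in\cR_{d+1}$ such that
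\begin{equation}\label{principle}
W_p(\mu,\lambda_\Omega)>W_p(\mu,\nu_*)\qquad\text{for every convex body }\Omega.
\end{equation}
By Proposition \ref{p:closure}(i), the infimum in \eqref{WAA} is at most $W_p(\mu,\nu_*)$ for every $k$. So \eqref{principle} shows that it is not attained for any $k$.

\subsection{Sharpness of the hypotheses}
In this subsection we write $y=(y',y_d)\in\R^{d-1}\times\R$ and identify $\R^{d-1}$ with $\{y_d=0\}$. Let $\Sigma=\{y'\colon y_i\geq0,\ \sum_{i<d}y_i\leq1\}$, and let $\nu_0$ be the probability measure on $\Sigma$ with the affine density $d!\,y_1$. It is the projection of the uniform measure on the simplex $\{y\colon y'\in\Sigma,\ 0\leq y_d\leq y_1\}$, so $\nu_0\in\cR_{d+1}$.

Call $G\in L^1(\nu_0)$ \emph{balanced} if $\int G\ell\,d\nu_0=0$ for all affine $\ell$. Suppose $\varphi\geq0$ is a nonzero smooth function with compact support in the interior of $\Sigma$. For each $G\in L^1(\nu_0)$ there is a unique affine $\ell_G$ such that
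\begin{equation}\label{balance}
G-\varphi\,\ell_G\ \text{ is balanced},
\end{equation}
because the form $\int\varphi\,\ell\,\tilde\ell\,d\nu_0$ is positive definite on affine functions. The map $G\mapsto\ell_G$ is linear and continuous. In particular, every balanced function is an $L^1(\nu_0)$ limit of smooth balanced functions with compact support in the interior of $\Sigma$.

Given a convex body $\Omega$ and random variables $X'\sim\nu_0$ and $Y=(Y',Y_d)\sim\lambda_\Omega$, coupled in any way, we set
\[
h=\max_{y\in\Omega}|y_d|>0,\qquad w=\big(\E\min\{1,|X'-Y'|^2\}\big)^{1/2}.
\]
If the vertical chords of a convex body have affine length, then its top and bottom are both affine. The next lemma is a quantitative form of this observation.

\begin{lemma}\label{l:flat}
Let $0<\beta\leq1$, and let $G$ be balanced, $\beta$-H\"older continuous, and compactly supported in the interior of $\Sigma$. There is a constant $C_G$, independent of $\Omega$ and of the coupling, such that
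\[
|\E[G(X')Y_d]|\leq C_G\,h\,w^\beta.
\]
\end{lemma}

\begin{proof}
The left side is at most $\|G\|_\infty h$, so we may assume that $w$ is smaller than any given constant. By Jensen's inequality, every bounded $\beta$-H\"older function $f$ satisfies
\begin{equation}\label{holder}
\E|f(X')-f(Y')|\leq2\|f\|_{C^{0,\beta}}\,w^\beta.
\end{equation}

Choose open convex sets with $\supp G\subset O_1\Subset O_2\Subset\operatorname{int}\Sigma$, and $\chi\in C_c^\infty(O_2)$ with $0\leq\chi\leq1$ and $\chi=1$ on $O_1$. Let $\Omega'$ be the projection of $\Omega$ onto $\R^{d-1}$. If some point of $O_2$ is not in $\Omega'$, then a half-space with that point on its boundary misses $\Omega'$. This half-space contains a ball of $\nu_0$-measure at least $c$ at distance at least $c$ from $\Omega'$, which bounds $w$ from below. So we may assume $O_2\subset\Omega'$.

Write $\Omega=\{y\colon y'\in\Omega',\ b_-(y')\leq y_d\leq b_+(y')\}$, with $b_-$ convex and $b_+$ concave. As $|b_\pm|\leq h$ on $O_2$, both functions are $Ch$-Lipschitz on $O_1$. The density of $Y'$ is $(b_+-b_-)/|\Omega|\leq 2h/|\Omega|$, and $\E\chi(Y')\geq\nu_0(O_1)-Cw\geq c$. Hence $|\Omega|\leq Ch$.

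Let $b=(b_++b_-)/2$, so that $\E[Y_d\mid Y']=b(Y')$. The distributional Hessians $D^2b_-$ and $-D^2b_+$ are positive semidefinite measures, and so are controlled by their traces. Also $\E[\Delta\chi(X')]=0$, because $\nu_0$ has an affine density. Therefore
\[
|D^2b|(O_1)\leq C\int(b_--b_+)\Delta\chi\,dy'=C|\Omega|\,\E[\Delta\chi(X')-\Delta\chi(Y')]\leq Chw.
\]
By the Poincar\'e inequality, applied to $\nabla b$ and then to $b$, there is an affine $\ell$ with $\|b-\ell\|_{L^1(O_1)}\leq Chw$.

The function $Gb$, extended by zero, has $C^{0,\beta}$ norm at most $Ch$. Using \eqref{holder} for $G$ and then for $Gb$, we obtain
\begin{align*}
\E[G(X')Y_d]&=\E[G(Y')Y_d]+O(hw^\beta)=\E[(Gb)(Y')]+O(hw^\beta)\\
&=\int Gb\,d\nu_0+O(hw^\beta)=\int G(b-\ell)\,d\nu_0+O(hw^\beta)=O(hw^\beta).\qedhere
\end{align*}
\end{proof}

We also need a H\"older function whose graph is as large as possible. Such functions go back to Besicovitch and Ursell \cite{BU}. We include a version of the classical zigzag construction that gives the exact estimate we use.

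\begin{lemma}\label{l:zigzag}
For $0<\beta<1$ there is a $\beta$-H\"older function $g\colon[0,1]\to[0,1]$ such that
\[
\big|\{t\in[0,1]\colon|t-t_0|\leq r,\ |g(t)-z_0|\leq r\}\big|\leq Cr^{2-\beta}\qquad\text{for all }t_0,z_0\in\R,\ 0<r\leq1.
\]
\end{lemma}

\begin{proof}
Let $\eta_j=3^{-\lfloor j\beta/(1-\beta)\rfloor}$ and $\tau_j=3^{-j}\eta_j$. Then $\eta_j$ is comparable to $\tau_j^\beta$, and the ratios $\tau_j/\tau_{j+1}$ are bounded multiples of $3$. Call the intervals $[i\tau_j,(i+1)\tau_j]\subset[0,1]$ the $j$-intervals. Let $g_0(t)=t$. Suppose $g_j$ is affine with slope $\pm3^j$ on each $j$-interval. Define $g_{j+1}$ by replacing each such affine piece with three affine pieces of equal length that traverse the same range forwards, backwards, and forwards. Then $g_{j+1}$ is continuous, and it is affine with slope $\pm3^{j+1}$ on each $(j+1)$-interval.

On a $j$-interval $I$, all the $g_i$ with $i\geq j$ have the same range, of length $\eta_j$, and they push the uniform measure on $I$ to the uniform measure on that range. So the $g_i$ converge uniformly to a function $g$ with the same two properties. If $\tau_{j+1}<r\leq\tau_j$, an interval of length $2r$ meets at most four $j$-intervals. Hence $g$ oscillates by at most $4\eta_j\leq Cr^\beta$ on it, and the set in the statement has measure at most $4\tau_j\cdot2r/\eta_j\leq Cr^{2-\beta}$.
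\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}(i)]
If $p\geq2$, then $\alpha=1$ and $\mu=\nu_*=\nu_0$ satisfies \eqref{principle}. Let $1<p<2$, so that $0<\alpha<1$.

Take $g$ from Lemma \ref{l:zigzag} with $\beta=\alpha$, and a small cube $\mathcal Q=a+[0,l]^{d-1}$ in the interior of $\Sigma$. Using a cutoff, and then \eqref{balance} with $\varphi$ supported in a small ball away from $\mathcal Q$, we find a balanced $\alpha$-H\"older function $G$, compactly supported in the interior of $\Sigma$, such that
\[
G(y')=1+g\big((y_1-a_1)/l\big)\ \text{ on }\mathcal Q,\qquad\nu_0(\{G=0\})\geq\tfrac12.
\]
For small $\e>0$, define $f\colon\Sigma\to[-1,1]$ by $p|f|^{p-1}\operatorname{sign}f=\e G$. Let $\mu$ be the law of $X=(X',f(X'))$, where $X'\sim\nu_0$. On $\mathcal Q$, the function $f$ is a bi-Lipschitz function of $g((y_1-a_1)/l)$. By Lemma \ref{l:zigzag}, the restriction of $\mu$ to $\mathcal Q\times\R$ gives mass at most $Cr^{d-2}r^{2-\alpha}$ to every ball of radius $r$. This nonzero measure vanishes on $\cH^{d-\alpha}$-null sets, so $\mu$ is not concentrated on any of them.

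Clearly $W_p^p(\mu,\nu_0)\leq\E|X_d|^p$. Let $Y\sim\lambda_\Omega$ be coupled with $X$ in any way, and put $\xi=Y-(X',0)$, so that $X-Y=X_de_d-\xi$. With $\Phi=|\cdot|^p$,
\[
|X-Y|^p-|X_d|^p=\Theta-\e G(X')Y_d,\qquad\Theta:=\Phi(X_de_d-\xi)-\Phi(X_de_d)+\nabla\Phi(X_de_d)\cdot\xi.
\]
Since $\Phi$ is convex, and strongly convex on $B_2$, we have $\Theta\geq c\min\{1,|\xi|^2\}$. So $\E\Theta\geq cw^2$. On the event $\{X_d=0\}$, which has probability at least $1/2$, we have $\Theta=|\xi|^p\geq|Y_d|^p$. So $\E\Theta\geq ch^p$ by Lemma \ref{l:smallball}(ii). These constants do not depend on $\e$. By Lemma \ref{l:flat},
\[
\E|X-Y|^p-\E|X_d|^p\geq c(h^p+w^2)-\e C_Ghw^\alpha.
\]
Because $\frac1p+\frac\alpha2=1$, Young's inequality gives $hw^\alpha\leq h^p+w^2$. For small $\e$, the right side is therefore positive for all $\Omega$ and all couplings. This proves \eqref{principle} with $\nu_*=\nu_0$.
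\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}(ii)]
\emph{The case $p=1$.}
Partition $\Sigma$ into Borel sets $A_1,A_2,\dots$ of positive $\nu_0$-measure. By Lyapunov's theorem that the range of a nonatomic $\R^d$-valued measure is convex \cite[Theorem 5.5]{Rudin}, there is a Borel function $\sigma\colon\Sigma\to\{-1,1\}$ such that each $\sigma1_{A_j}$ is balanced. For $j\geq0$, put $F_j=\bigcup_{i>j}A_i$ and $G_j=\sigma1_{\Sigma\setminus F_j}$. There are constants $c_j,C_j>0$ such that, for all $\Omega$ and all couplings of $X'$ and $Y$,
\begin{equation}\label{p1bounds}
\E[|Y_d|1_{F_j}(X')]\geq3c_jh,\qquad|\E[G_j(X')Y_d]|\leq c_jh+C_jhw.
\end{equation}
The first bound is Lemma \ref{l:smallball}(ii). For the second, approximate $G_j$ within $c_j$ in $L^1(\nu_0)$ by a smooth balanced function with compact support in the interior of $\Sigma$, and apply Lemma \ref{l:flat} with $\beta=1$.

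Set $h_0=\infty$, and choose $1\geq h_1>h_2>\cdots$ tending to zero with $\frac54C_j^2h_j\leq c_j$ for $j\geq 1$. Then choose $1\geq\e_1\geq\e_2\geq\dots>0$ with $2\e_{j+1}\leq c_jh_{j+1}$ for $j\geq0$. Let $V$ be uniform on $(0,1)$ and independent of $X'\sim\nu_0$. Let $\mu$ be the law of $X=(X',X_d)$, where $X_d=\e_j\sigma(X')V$ when $X'\in A_j$. Then $\mu$ is absolutely continuous and $W_1(\mu,\nu_0)\leq\E|X_d|$.

Let $Y\sim\lambda_\Omega$ be coupled with $X$ in any way, and let $j\geq0$ satisfy $h_{j+1}<h\leq h_j$. The quantity $|X_d-Y_d|-|X_d|$ is always at least $-\sigma(X')Y_d$, and when $X'\in F_j$ it is at least $|Y_d|-2\e_{j+1}$. By \eqref{p1bounds},
\[
\E|X_d-Y_d|-\E|X_d|\geq2c_jh-C_jhw-2\e_{j+1}>c_jh-C_jhw.
\]
If $j=0$, then $G_0=0$ and the term $C_jhw$ can be omitted, so $\E|X-Y|>\E|X_d|$. If $j\geq1$, then $|X_d-Y_d|\leq2$, which implies $|X-Y|\geq|X_d-Y_d|+\frac15\min\{1,|X'-Y'|^2\}$. Hence
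\[
\E|X-Y|-\E|X_d|>c_jh-C_jhw+\tfrac15w^2\geq c_jh-\tfrac54C_j^2h^2\geq0.
\]
This proves \eqref{principle} with $\nu_*=\nu_0$.

\emph{The case $p=\infty$.}
Let $\xi$ be a nonconstant affine function of a uniform point of a $d$-simplex, normalized so that $|\xi|\leq1$ and $\PP(\xi>0)=1/2$. Let $\nu_*\in\cR_{d+1}$ be the law of $\xi e_1$. Given $\xi$, let $X$ be uniform in the ball with center $\operatorname{sign}(\xi)(1+|\xi|/2)e_1$ and radius $|\xi|/2$. The law $\mu$ of $X$ is absolutely continuous, and $W_\infty(\mu,\nu_*)\leq1$. Moreover, $\mu$ gives mass $1/2$ to each of the closed balls of radius $1/2$ about $\pm\frac32e_1$.

If $W_\infty(\mu,\lambda_\Omega)\leq1$, then $\Omega$ lies in the union of the closed balls of radius $3/2$ about $\pm\frac32e_1$, with half of its volume in each. By convexity, $\Omega$ has an interior point on the hyperplane $\{y_1=0\}$. This is impossible, since the two balls meet that hyperplane only at the origin. So \eqref{principle} holds.
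\end{proof}

\subsection{Empirical measures}
Now $p=2$, and we write $y=(y_1,y'')\in\R\times\R^{d-1}$. Our datasets consist of a cluster and one outlier, all close to a line. The measure $\nu_*$ is the limit of a simplex that collapses to a segment, with one vertex at one end and the other $d$ vertices at the other.

Let $a=1-1/d$ and $\mathcal V=\operatorname{span}\{1,u^{1/d}\}\subset L^2(0,1)$. A \emph{step function} will mean a function that is constant on each interval $(\frac{i-1}n,\frac in)$. For a step function $q$, let $q_0$ be its orthogonal projection onto $\mathcal V$, and define
\[
R(u)=\int_0^u(q-q_0)\,dv,\qquad H(u)=-\int_0^uR(v)v^{-a}\,dv.
\]
Since $q-q_0\perp\mathcal V$, we have $R(1)=0$ and, integrating by parts, $H(1)=0$.

\begin{lemma}\label{l:step}
Let $n\geq(d+1)^2$. There are a nonempty bounded open set $\mathcal N$ of step functions and $c>0$ such that, for every $q\in\mathcal N$, the successive values $t_1,\dots,t_n$ of $q$ satisfy $t_{i+1}-t_i\geq c$, the coefficient of $u^{1/d}$ in $q_0$ is at least $c$, and
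\begin{equation}\label{Hlower}
H(u)\geq c\,u^{2-a}(1-u)^2\qquad\text{for }0<u<1.
\end{equation}
\end{lemma}

\begin{proof}
First take $q=-1_{(0,\theta)}$ with $\theta=1/n$. The function $u^{1/d}$ has mean $d/(d+1)$ and variance $d/((d+1)^2(d+2))$. A direct computation shows that its coefficient in $q_0$ is $(d+1)(d+2)\theta(1-\theta^{1/d})>0$, and that
\[
q_0(0)=-\theta\big[1+d(d+2)(1-\theta^{1/d})\big]>-\theta(d+1)^2\geq-1.
\]
Thus $R(u)\leq-cu$ on $[0,\theta]$. On $[\theta,1]$ we have $R'=-q_0$, so $R$ is strictly concave there. Since $H(1)=0$, the function $R$ is positive somewhere. Together with $R(1)=0$, this shows that $R$ changes sign exactly once in $(0,1)$, from negative to positive, and that $R'(1)<0$. This gives \eqref{Hlower}.

For a general step function, $|R(u)|\leq C\|q\|_\infty u(1-u)$, and so $|H(u)|\leq C\|q\|_\infty u^{2-a}(1-u)^2$. As $H$ is linear in $q$, the bound \eqref{Hlower} persists, with a smaller $c$, near $-1_{(0,\theta)}$. Let $\mathcal N$ be a small neighborhood of a strictly increasing step function close to $-1_{(0,\theta)}$.
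\end{proof}

Let $q\in\mathcal N$. For the rest of this section, constants depend only on $d$, $n$, and $\mathcal N$. Given a convex body $\Omega$ and $Y\sim\lambda_\Omega$, let $Q$ be the quantile function of $Y_1$, and set
\[
U=Q^{-1}(Y_1),\qquad h=\max_{y\in\Omega}|y''|,\qquad\delta=\int_0^1(q_0-q)Q\,du.
\]
Note that $U$ is uniform on $(0,1)$. If $\|Q-q_0\|_{L^2}\leq c_0$ for a small constant $c_0\in(0,1/4)$, then the variance of $Y_1$ is bounded below and its second moment is bounded above. In that case Lemma \ref{l:smallball} shows that the density $\rho$ of $Y_1$ and the function $Q$ satisfy
\begin{equation}\label{rhobound}
\rho\leq C,\qquad|Q|\leq C.
\end{equation}

The quantity $\delta$ measures how far $\Omega$ is from a cone. The proof of the next lemma shows that, when $\delta$ is small, the barycenters of the sections of $\Omega$ lie close to a line.

\begin{lemma}\label{l:cone}
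We have $\delta\geq0$. If $g\colon(0,1)\to\R^{d-1}$ is a step function whose components are orthogonal to $\mathcal V$, then
\begin{equation}\label{conebound}
|\E[g(U)\cdot Y'']|\leq C\|g\|_\infty\,h\,\big(\sqrt\delta+\|Q-q_0\|_{L^2}\big).
\end{equation}
\end{lemma}

\begin{proof}
All quantities in the statement are continuous in $\Omega$ for the Hausdorff metric, so we may assume that $\partial\Omega$ is smooth. Fix $i\geq2$, and let $r=\rho^{1/(d-1)}$ and $b(t)=\E[Y_i\mid Y_1=t]$. Both are smooth in the interior of the range of $Y_1$, the function $r$ is concave, and $|b|\leq h$.

\emph{Step 1.} We claim that
\begin{equation}\label{bpp}
|b''|\leq2(d-1)h\,\frac{-r''}{r}.
\end{equation}
Fix an interior point $t_0$, and let $r_0$ and $b_0$ be the tangent lines of $r$ and $b$ at $t_0$. For $|s|<1/(2h)$, the affine function $A(y)=r_0(y_1)/r(t_0)+s(y_i-b_0(y_1))$ is positive on the sections of $\Omega$ with $y_1$ near $t_0$. Apply Brunn's theorem to the convex body $\{(y,z)\colon y\in\Omega,\ 0\leq z\leq A(y)\}\subset\R^{d+1}$. It shows that
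\[
F=(r^{d-1}\phi)^{1/d},\qquad\text{where }\phi=r_0/r(t_0)+s(b-b_0),
\]
is concave near $t_0$. At $t_0$ we have $\phi=1$, $\phi'=r'/r$, and $\phi''=sb''$, so
\[
0\geq d\,\frac{F''}F=(d-1)\frac{r''}r+sb''.
\]
Letting $s\to\pm1/(2h)$ proves \eqref{bpp}.

\emph{Step 2.} On $(0,1)$, define
\[
J=r(Q)^d,\qquad N=J-uJ',\qquad\psi=u^aQ'.
\]
Then $Q'=1/\rho(Q)=J^{-a}$ and $J'=d\,r'(Q)$. So $J$ is concave and positive, which implies $N\geq0$. Moreover
\begin{equation}\label{Npsi}
N'=-d\,u\,r''(Q)Q'\geq0,\qquad\psi=(u/J)^a,\qquad\psi'=a\,u^{a-1}J^{-a-1}N\geq0.
\end{equation}
Since $\psi$ is nondecreasing and integrable, it is bounded near $0$, and $(1-u)\psi(u)\to0$ as $u\to1$. So no boundary terms appear in the integrations by parts
\begin{equation}\label{deltaformula}
\delta=-\int_0^1R'Q=\int_0^1RQ'=-\int_0^1H'\psi=\int_0^1H\psi'.
\end{equation}
In particular $\delta\geq0$.

\emph{Step 3.} The left side of \eqref{conebound} is at most $\|g\|_\infty h$, so we may assume $\sqrt\delta+\|Q-q_0\|_{L^2}\leq c_0$. By \eqref{rhobound}, $J\leq C$ and $Q'\geq c$. Hence $\psi'\geq cN$ on $[\frac12,1)$, and \eqref{Hlower} and \eqref{deltaformula} give $\int_{1/2}^1(1-u)^2N\,du\leq C\delta$. Since $N$ is nondecreasing,
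\begin{equation}\label{Nbound}
N(u)\leq C\delta(1-u)^{-3}\qquad\text{for }0<u<1.
\end{equation}
Fix $\tau\in(\sqrt\delta,\frac14)$. We have $\psi(\frac12)\leq2\int_{1/2}^1Q'\leq C$, and \eqref{Hlower} and \eqref{deltaformula} give $\psi(1-\tau)-\psi(\frac12)\leq C\delta/\tau^2\leq C$. Thus $\psi\leq C$ on $(0,1-\tau]$. On this interval, therefore,
\[
Q'\leq Cu^{-1+1/d},\qquad r(Q)\geq cu^{1/d},
\]
and by \eqref{bpp} and \eqref{Npsi},
\[
\Big|\frac d{du}b'(Q(u))\Big|\leq Ch\frac{N'(u)}{u\,r(Q(u))}\leq Ch\,u^{-1-1/d}N'(u).
\]
Let $\ell$ be the tangent line of $b$ at $Q(\frac12)$. Integrating from $\frac12$ to $u$ and using \eqref{Nbound} gives $|(b-\ell)'(Q(u))|\leq Ch\delta\,u^{-1-1/d}(1-u)^{-3}$. Multiplying by $Q'$ and integrating again, we find
\begin{equation}\label{bminusl}
|(b-\ell)(Q(u))|\leq\frac{Ch\delta}{u(1-u)^2}\qquad\text{for }0<u\leq1-\tau.
\end{equation}

In particular $|\ell|\leq Ch$ at the points $Q(\frac14)$ and $Q(\frac34)$, which are at distance at least $c$. Hence $|\ell'|\leq Ch$, and $|\ell(Q)|\leq Ch$ on $(0,1)$ by \eqref{rhobound}. Using \eqref{bminusl} on $[\tau,1-\tau]$ and the bound $|(b-\ell)(Q)|\leq Ch$ elsewhere,
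\[
\int_0^1|(b-\ell)(Q)|\,du\leq Ch(\delta/\tau+\tau)\leq Ch\tau.
\]
Let $g_i$ be the component of $g$ paired with $Y_i$. Since $\ell(q_0)\in\mathcal V$,
\[
|\E[g_i(U)Y_i]|=\Big|\int_0^1g_i\,\big[(b-\ell)(Q)+\ell(Q)-\ell(q_0)\big]\,du\Big|\leq C\|g\|_\infty h\big(\tau+\|Q-q_0\|_{L^2}\big).
\]
Let $\tau\downarrow\sqrt\delta$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:empirical}]
Identify a dataset $(x_1,\dots,x_n)$ with the $\R^d$-valued step function $x=(q,g)$ equal to $x_i$ on $(\frac{i-1}n,\frac in)$. We first show that there is $\e>0$ such that no solution exists whenever
\begin{equation}\label{dataconditions}
q\in\mathcal N,\qquad g\perp\mathcal V,\qquad\|g\|_\infty<\e.
\end{equation}

If $Z$ is uniform on the simplex $\{z_i\geq0,\ \sum z_i\leq1\}\subset\R^d$, then $\sum Z_i$ has quantile function $u^{1/d}$. So the image $\nu_*$ of Lebesgue measure on $(0,1)$ under $u\mapsto(q_0(u),0)$ belongs to $\cR_{d+1}$, and
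\[
W_2^2(\mu,\nu_*)\leq\|q-q_0\|_{L^2}^2+\|g\|_{L^2}^2.
\]
Let $(X,Y)$ be any coupling of $\mu$ and $\lambda_\Omega$, and put $\delta'=\E[(q(U)-X_1)Y_1]$. Since $X_1$ and $q(U)$ have the same law and $q-q_0\perp q_0$,
\[
\E(X_1-Y_1)^2=\|q-Q\|_{L^2}^2+2\delta'=\|q-q_0\|_{L^2}^2+S,\qquad S:=\|Q-q_0\|_{L^2}^2+2\delta+2\delta'.
\]
By Lemma \ref{l:smallball}(ii), $\E|Y''|^2\geq ch^2$. Therefore
\begin{equation}\label{excess}
\E|X-Y|^2-W_2^2(\mu,\nu_*)\geq S+ch^2-2\E[X''\cdot Y''].
\end{equation}

For $1\leq j<n$, the events $\{U>j/n\}$ and $\{X_1>t_j\}$ have the same probability. Let $A_j$ be their symmetric difference. Then
\[
\delta'=\sum_{j<n}(t_{j+1}-t_j)\E\big[(1_{U>j/n}-1_{X_1>t_j})Y_1\big]=\sum_{j<n}(t_{j+1}-t_j)\E\big[|Y_1-Q(j/n)|1_{A_j}\big].
\]
So all three terms of $S$ are nonnegative. Outside $\bigcup_jA_j$ we have $X_1=q(U)$, and hence $X''=g(U)$, because the $t_j$ are distinct. We claim that
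\begin{equation}\label{mismatch}
\PP(X''\neq g(U))\leq C\sqrt S.
\end{equation}
This is trivial if $\|Q-q_0\|_{L^2}>c_0$. Otherwise $\rho\leq C$ by \eqref{rhobound}, so $\E[|Y_1-Q(j/n)|1_{A_j}]\geq c\,\PP(A_j)^2$, and $\PP(A_j)\leq C\sqrt{\delta'}$ for each $j$.

By Lemma \ref{l:cone} and \eqref{mismatch},
\[
|\E[X''\cdot Y'']|\leq|\E[g(U)\cdot Y'']|+2\e h\,\PP(X''\neq g(U))\leq C\e h\sqrt S.
\]
Since $h>0$, the right side of \eqref{excess} is positive once $\e$ is small, and the choice of $\e$ does not depend on $\Omega$, on the coupling, or on $q\in\mathcal N$. This proves \eqref{principle} under \eqref{dataconditions}.

It remains to remove the condition $g\perp\mathcal V$. Fix $q^*\in\mathcal N$, and let $x$ be any dataset close to $(q^*,0)$. The componentwise projection of $x$ onto $\mathcal V$ has the form $v_0+v_1u^{1/d}$, where $v_0,v_1\in\R^d$ depend continuously on $x$. At $x=(q^*,0)$, both vectors lie on the first axis and $v_1\neq0$. So a rigid motion close to the identity takes the line $v_0+\R v_1$ to the first axis. The projection commutes with rigid motions, since $\mathcal V$ contains the constants. Hence the moved dataset satisfies \eqref{dataconditions}. Solvability of \eqref{WAA} is invariant under rigid motions, so it fails on a whole neighborhood of $(q^*,0)$.
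\end{proof}

\section{Consistency}\label{s:consistency}

\begin{proof}[Proof of Theorem \ref{t:consistency}]
Let $I(\mu)$ denote the value in \eqref{relaxed}. By the triangle inequality, $|I(\mu_n)-I(\mu)|\leq W_p(\mu_n,\mu)$. Suppose $\nu_n\in\cR_k$ and $W_p(\mu_n,\nu_n)-I(\mu_n)\to0$. Then $W_p(\mu,\nu_n)\to I(\mu)$, so the $\nu_n$ have bounded $p$th moments. By Proposition \ref{p:closure}(ii), every subsequence has a further subsequence converging to a relaxed minimizer $\nu$ for $\mu$, with Hausdorff convergence of the supports. The proof of Theorem \ref{t:exist} shows that \emph{every} relaxed minimizer for $\mu$ equals $\lambda_\Omega$ for a solution $\Omega$ of \eqref{WAA}. Taking $\nu_n=\lambda_{\Omega_n}$ proves (ii).

For (i), take $\nu_n$ to be a relaxed minimizer for $\mu_n$. Along each of the further subsequences above, $|\supp\nu_n|\to|\Omega|>0$. So $\supp\nu_n$ has nonempty interior for all but finitely many $n$, and for those $n$ it solves \eqref{WAA} for $\mu_n$.

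Finally, for empirical measures of iid samples, the law of large numbers gives narrow convergence and convergence of $p$th moments almost surely. Hence $W_p(\mu_n,\mu)\to0$ almost surely.
\end{proof}

\section{Discussion}\label{s:discussion}

For $1<p<\infty$, minimizing sequences for \eqref{WAA} can collapse only if the data distribution is concentrated on a set of dimension at most $d-\min\{1,2-2/p\}$. This threshold is optimal and does not depend on the number of archetypes. Above it, no regularization is needed for existence or consistency. For a fixed finite dataset, on the other hand, Theorem \ref{t:empirical} shows that general position does not guarantee a solution, so a device such as the regularization of \cite{COWX} remains useful.

Several questions are left open.
\begin{itemize}
\item The hypothesis of Theorem \ref{t:exist} is optimal in terms of dimension but is not necessary, since by Theorem \ref{t:consistency} many empirical measures admit a solution. Is there a practical criterion for a given dataset?
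\item Does Theorem \ref{t:empirical} hold for $d+1\leq n<(d+1)^2$, and for $p\neq2$?
\item Can the exchange inequality be made quantitative, so as to bound the width of a solution from below in terms of $\mu$?
\item When is the solution unique up to the symmetries of $\mu$? This question from \cite{COWX} is not addressed here.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AA}
G.~Alberti and L.~Ambrosio.
A geometrical approach to monotone functions in $\R^n$.
\emph{Math. Z.}, 230:259--316, 1999.

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem{BH}
N.~Belili and H.~Heinich.
Approximation of distributions.
\emph{Statist. Probab. Lett.}, 76:298--303, 2006.

\bibitem{BU}
A.~S. Besicovitch and H.~D. Ursell.
Sets of fractional dimensions (V): On dimensional numbers of some continuous curves.
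\emph{J. London Math. Soc.}, 12:18--25, 1937.

\bibitem{COWX}
K.~Craig, B.~Osting, D.~Wang, and Y.~Xu.
Wasserstein archetypal analysis.
\emph{Appl. Math. Optim.}, 90, 2024. Statement numbers refer to arXiv:2210.14298.

\bibitem{CMR02}
J.~A. Cuesta-Albertos, C.~Matr\'an, and J.~Rodr\'iguez-Rodr\'iguez.
Shape of a distribution through the $L_2$-Wasserstein distance.
In \emph{Distributions with Given Marginals and Statistical Modelling}, pages 51--61. Kluwer, 2002.

\bibitem{CMR03}
J.~A. Cuesta-Albertos, C.~Matr\'an, and J.~Rodr\'iguez-Rodr\'iguez.
Approximation to probabilities through uniform laws on convex sets.
\emph{J. Theoret. Probab.}, 16:363--376, 2003.

\bibitem{CB}
A.~Cutler and L.~Breiman.
Archetypal analysis.
\emph{Technometrics}, 36:338--347, 1994.

\bibitem{DLV}
T.~Dumont, T.~Lacombe, and F.-X. Vialard.
On the existence of Monge maps for the Gromov--Wasserstein problem.
arXiv:2210.11945, 2022.

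\bibitem{Federer}
H.~Federer.
\emph{Geometric Measure Theory}.
Springer, 1969.

\bibitem{MW}
T.~Matsuda and T.-K.~L. Wong.
Shape-constrained density estimation with Wasserstein projection.
arXiv:2603.08939, 2026.

\bibitem{GW}
\emph{Monge maps for the Gromov--Wasserstein problem with a focus on elliptical marginals}.
Preprint, arXiv:2612.32627, 2026.

\bibitem{OWXZ}
B.~Osting, D.~Wang, Y.~Xu, and D.~Zosso.
Consistency of archetypal analysis.
\emph{SIAM J. Math. Data Sci.}, 3:1--30, 2021.

\bibitem{Rudin}
W.~Rudin.
\emph{Functional Analysis}.
McGraw-Hill, second edition, 1991.

\bibitem{Schneider}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\bibitem{Villani}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\end{thebibliography}

\end{document}
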